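\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Solution of the Adaptive Search and Rescue Game on a Cycle with Equal Success Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We revisit the search and rescue game in which $k$ targets are hidden at distinct vertices of a cycle. A Searcher explores the cycle outwards from a root, and wishes to find every target before her search is cut short. Lidbetter and Xie gave the value and optimal strategies when the Searcher is adaptive and survives each vertex with the same {\em success probability}. We give a short, self-contained proof of their theorem, for cycles of any length and any number of targets. The Hider's bound comes from one injection, which deletes the gap that the Searcher skips, and the Searcher's bound comes from one convexity inequality. The proof treats all adaptive strategies directly, and so avoids a dominance claim in the original argument, to which we give a counterexample.
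\end{abstract}

\noindent\textbf{Keywords:} search games; search and rescue; adaptive search; cycles

\section{Introduction}

In the {\em search and rescue game} of \cite{L20}, a Hider places targets at the vertices of a graph, and a Searcher inspects the vertices one at a time. Each inspection carries a risk of ending the search. The Searcher wants to maximize the probability of finding all the targets, and the Hider wants to minimize it. She uses {\em expanding search} \citep{AL13}, so she may move on to any neighbor of the region already inspected.

\cite{L20} solved the game for several targets when the order of search is unrestricted, and for one target on a tree. \cite{LX22} took up cycles. Their main result (Theorem~10 of that paper) solves the game for any number of targets when the success probabilities are equal and the Searcher is {\em adaptive}, meaning that her moves may depend on what she has found. In this paper we give a simpler proof of that theorem.

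The proof of \cite{LX22}, which is the only earlier one we know of, has three parts. A dominance claim reduces the Searcher to $k+1$ strategies. A counting lemma, proved by induction, evaluates these against the Hider's strategy. An exchange argument then identifies the Hider's best responses. We replace the first two parts by a single injection, and the third by comparing $p^t$ with a straight line. This also closes a gap, because the dominance claim does not hold in general.

The value, the optimal strategies and their description by gaps are due to \cite{LX22}, who note that the continuous analogues of the strategies appear in \cite{L13}. Our convexity step is the integer version of their use of Jensen's inequality in the continuous game (their Theorem~11). Our contribution is the injection in Lemma~\ref{lem:delete}. It uses the standard principle of combinatorial search that a deterministic search can be reconstructed from the answers it receives; see \cite{A88}. Its conclusion is akin to the puzzle in \cite{W02}, where watching cards being dealt does not help a player who must bet once that the next card is red. For other developments of the game, see \cite{HL21} on imperfect detection and \cite{BF23} on partially ordered locations.

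Section~\ref{sec:prelim} defines the game and the two strategies. Section~\ref{sec:multiple} contains the proof, followed by the counterexample to the dominance claim. Section~\ref{sec:conc} has some closing comments.

\section{Preliminaries}
\label{sec:prelim}

Fix integers $1 \le k \le n$ and a success probability $p \in (0,1)$. The cycle $C_n$ has vertices $0,1,\ldots,n$ in clockwise order, and its root $0$ is safe and empty. A pure Hider strategy is a tuple $H=(v_1,\ldots,v_k)$ of target locations, with $1 \le v_1 < \cdots < v_k \le n$. Setting $v_0=0$ and $v_{k+1}=n+1$, we define the {\em gaps} of $H$ by
\[
n_j = v_{j+1}-v_j, \qquad j=0,\ldots,k.
\]
Thus Hider strategies correspond to sequences of $k+1$ positive integers with sum $n+1$.

At each step the Searcher extends the searched arc around the root by one new vertex. Her $i$th {\em clockwise step} searches vertex $i$, and her $i$th {\em anticlockwise step} searches vertex $n+1-i$. A pure adaptive strategy $\sigma$ is any rule that chooses the direction of the next step from the outcomes (target or no target) of the earlier steps. Let $T(H,\sigma)$ be the number of steps that $\sigma$ needs to find all the targets. The payoff, which the Searcher maximizes and the Hider minimizes, is the probability $p^{T(H,\sigma)}$ of surviving these steps. Both players may randomize.

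Suppose that exactly $j$ targets are found by clockwise steps. These must be $v_1,\ldots,v_j$. So the Searcher takes at least $v_j$ clockwise steps and at least $n+1-v_{j+1}$ anticlockwise steps, and
\begin{equation}
T(H,\sigma) \ge v_j + (n+1-v_{j+1}) = n+1-n_j. \label{eq:time}
\end{equation}
Equality holds precisely when she takes no further steps in either direction, and we then say that she {\em skips} gap $j$. For $j=0,\ldots,k$, let $\sigma_j$ be the strategy that steps clockwise until it has found $j$ targets, and anticlockwise afterwards. It always skips gap $j$.

Write $n=a(k+1)+b$, with integers $a \ge 0$ and $0 \le b \le k$, so that
\[
n+1=(b+1)(a+1)+(k-b)a.
\]
Let $S_{n,k}$ be the set of Hider strategies whose gaps all equal $\lfloor (n+1)/(k+1) \rfloor$ or $\lceil (n+1)/(k+1) \rceil$. Equivalently, $b+1$ of the gaps equal $a+1$ and the others equal $a$. (If $a=0$ then $b=k=n$, so no gap is zero.) Choosing the positions of the gaps equal to $a+1$ gives $|S_{n,k}|=\binom{k+1}{b+1}$.

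\section{Multiple Targets with Equal Success Probabilities}
\label{sec:multiple}

\subsection{Adaptive search}

We first bound how often a search can finish as early as possible against $S_{n,k}$.

\begin{lemma} \label{lem:delete}
Let $\sigma$ be any pure adaptive strategy. Then $T(H,\sigma) \ge n-a$ for all $H \in S_{n,k}$, with equality for at most $\binom{k}{b}$ of them.
\end{lemma}

\begin{proof}
No gap exceeds $a+1$, so the inequality follows from~\eqref{eq:time}. If equality holds for $H$, then $\sigma$ skips some gap $j$ with $n_j=a+1$. Delete $n_j$ from the sequence of gaps, and call the result $z=(z_1,\ldots,z_k)$. It has $b$ terms equal to $a+1$ and the rest equal to $a$. There are $\binom{k}{b}$ such sequences, so it suffices to recover $H$ from $z$ and $\sigma$.

The clockwise steps cover exactly the gaps $z_1,\ldots,z_j$, and the anticlockwise steps cover exactly $z_k,\ldots,z_{j+1}$, in these orders. Hence, among the steps taken,
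\begin{itemize}
\item the $i$th clockwise step finds a target if and only if $i$ is a partial sum of $z_1,z_2,\ldots,z_k$;
\item the $i$th anticlockwise step finds a target if and only if $i$ is a partial sum of $z_k,z_{k-1},\ldots,z_1$.
\end{itemize}
Neither rule mentions $j$. We can therefore replay the search, with $\sigma$ giving the direction of each step and $z$ giving its outcome, until $k$ targets have been found. This recovers $H$.
\end{proof}

The solution of the game now follows.

\begin{theorem}[Theorem 10 of \cite{LX22}] \label{thm:main}
Let $1 \le k \le n$, and write $n=a(k+1)+b$ with integers $a \ge 0$ and $0 \le b \le k$. The game on $C_n$ with $k$ targets, an adaptive Searcher and common success probability $p \in (0,1)$ has value
\[
V = \frac{b+1}{k+1}\, p^{n-a} + \frac{k-b}{k+1}\, p^{n-a+1}.
\]
The uniform distribution on $S_{n,k}$ is optimal for the Hider, and the uniform distribution on $\sigma_0,\ldots,\sigma_k$ is optimal for the Searcher.
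\end{theorem}

\begin{proof}
Let $H$ be uniform on $S_{n,k}$, and let $\sigma$ be any pure adaptive strategy. By Lemma~\ref{lem:delete}, the search takes $n-a$ steps with probability at most
\[
\binom{k}{b} \Big/ \binom{k+1}{b+1} = \frac{b+1}{k+1},
\]
and otherwise it takes at least $n-a+1$ steps. Since $p^t$ decreases in $t$, the expected payoff is at most $V$.

Now let $H$ be arbitrary, and let the Searcher choose uniformly from $\sigma_0,\ldots,\sigma_k$. Since $T(H,\sigma_j)=n+1-n_j$ and the gaps sum to $n+1$, the number of steps $T$ has mean
\[
\mathbb{E}[T] = n+1-\frac{n+1}{k+1} = n-a+\frac{k-b}{k+1}.
\]
Let $\ell$ be the affine function that agrees with $p^t$ at $t=n-a$ and $t=n-a+1$. No integer lies strictly between these points, so convexity gives $p^t \ge \ell(t)$ for every integer $t$. Therefore
\[
\mathbb{E}[p^T] \ge \mathbb{E}[\ell(T)] = \ell(\mathbb{E}[T]) = V. \qedhere
\]
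\end{proof}

With one target the search ends at the first discovery, so adaptivity plays no role. The case $k=1$ thus also gives Theorem~3 of \cite{LX22}, the solution for one target and equal success probabilities.

\subsection{A remark on dominance}

\citet[Subsection 4.2]{LX22} state that $\sigma_0,\ldots,\sigma_k$ are the only weakly undominated Searcher strategies, and test the Hider's strategy against these alone. The following example shows why Lemma~\ref{lem:delete} considers every adaptive strategy.

Take $n=5$ and $k=3$, and let the Hider choose equiprobably between $(1,2,4)$ and $(2,4,5)$. The gaps are $(1,1,2,2)$ or $(2,2,1,1)$, so every $\sigma_j$ has expected payoff $(p^4+p^5)/2=V$. But the Searcher can search vertices $1,2$, and then continue with $3,4$ if vertex $1$ held a target and with $5,4$ if it did not. She finishes in four steps in both cases, and receives $p^4>V$. Her strategy is therefore not weakly dominated by any mixture of the $\sigma_j$, and a Hider strategy that holds every $\sigma_j$ to $V$ need not be optimal.

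\section{Conclusion}
\label{sec:conc}

We have solved the adaptive game on a cycle with equal success probabilities using one injection and one inequality. The only properties of $p^t$ that we used are that it is non-increasing and convex. The same strategies are therefore optimal for any non-increasing convex function of the number of steps, which parallels a remark of \cite{LX22} on the continuous game. In particular, if an adaptive Searcher minimizes the expected number of steps and the Hider maximizes it, the value is $k(n+1)/(k+1)$. Our argument does not address unequal success probabilities. Nor does it solve the non-adaptive game with several targets, where the strategies $\sigma_1,\ldots,\sigma_{k-1}$ are in general unavailable.

\end{document}
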